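# Output Re-encryption for Stable Controllers: An Exponential Lower Bound for Noise-Tolerant Designs and a Polynomial Modulus from Exact Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear controller of order $n$ can run over encrypted data for unlimited time if its output is computed from a window of $m$ past inputs and re-encrypted outputs. In this paper, we study how the plaintext modulus of this architecture grows with $n$. We consider single-input single-output controllers with gain at most one and poles in a fixed disk of radius $\rho<1$. A fixed accuracy is required, without overflow, for all measurements bounded by one. For designs that tolerate arbitrary errors within half a quantization step, we determine the worst-case exponential growth rate of the output resolution for every ratio $m/n\ge1$. It forces an exponential modulus whenever $m/n$ is fixed below $(1+\rho)/(1-\rho)$. We then show that exact rounding overcomes this bound. With suitable gains, the rounding at the actuator corrects errors, and for large $n$ a polynomial modulus suffices with window $(1+\eta)n$, for any fixed $\eta>0$. For all-pass controllers, the least window allowing a polynomial modulus is, to leading order, the maximum group delay for noise-tolerant designs and the minimum group delay under exact rounding. The latter can be far below $n$.

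## I. Introduction

Outsourcing a feedback controller exposes its signals and parameters to the party that runs it. Encrypted control removes this exposure by evaluating the control law with homomorphic encryption (HE) [1], [2]. For dynamic controllers, the main obstacle is that a ciphertext can pass through only a limited number of operations before it must be refreshed.

Several ways around this obstacle are known. The plant may decrypt and re-encrypt the entire controller state [1]. The state matrix may be converted to an integer matrix [3], and efficient ring-based implementations of this approach are given in [4], [5]. A stable controller may also be replaced by a finite impulse response (FIR) approximation, which needs no re-encryption but may need a long window of past inputs [6].

Teranishi, Sadamoto, and Kogiso [7] and Lee, Lee, Kim, and Shim [8] instead compute the output from past inputs and outputs, and re-encrypt the output alone. In [8], the window equals the controller order $n$, and a single layer of homomorphic multiplications suffices. The rounding errors are treated as bounded perturbations, and any accuracy is shown to be attainable with a sufficiently large plaintext modulus $N$.

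The constants in this guarantee depend on the controller, and it is classical that the direct form of a high-order filter can be badly conditioned [9], [10]. However, the architecture leaves the designer free to lengthen the window and to choose entirely different gains. We ask how much can be gained from this freedom.

### A. Contribution and Outline

We treat stable single-input single-output controllers with a fixed bound $\rho$ on the pole radius. The answer depends on whether rounding is regarded as noise.

First, we consider *robust* designs, whose accuracy follows from the magnitudes of the rounding errors alone. We show that the worst-case number of output levels that they need is $e^{n\varphi(m/n)}$ up to polynomial factors, with an explicit function $\varphi$. The optimal modulus lies between this number and its square, again up to polynomial factors. At the window $m=n$ of [8], the number is $(1-\rho)^{-n}$. It remains exponential until the window is asymptotically long enough for FIR truncation.

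Second, we construct gains that avoid this bound when the encryption scheme computes exactly modulo $N$. The resulting recursion reproduces a long integer FIR filter without error, because each decrypted value lies within one half of the correct integer. For large $n$, the modulus is polynomial once the window exceeds the minimum group delay of the poles by $\eta n$. At the window $m=n$, it is subexponential for every controller in the class. The sensor rounds more coarsely than the actuator, but no new operation is needed.

Section II formulates the problem. Sections III and IV treat robust designs and exact rounding, respectively. Section V shows that both window lengths are sharp and compares the results with earlier work. Section VI gives an example, and Section VII concludes.

### B. Notation

Rounding is denoted by $\lceil\cdot\rfloor$ and the unit circle by $\mathbb T$. Signals vanish at negative times and are identified with power series in the delay $\zeta$. For a signal $y$, let $\|y\|:=\sup_k|y(k)|$. The $k$-th coefficient of a series $X$ is written $X_k$ or $[X]_k$. The norms $\|X\|_1$ and $\|X\|_2$ are those of its coefficient sequence, and $\|X\|_{\mathbb T}:=\max_{\mathbb T}|X|$.

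Throughout, $n\ge2$, $0<\epsilon\le1/10$, and $\rho\in(0,1)$ is fixed. We put $\kappa:=(1+\rho)/(1-\rho)$. The letter $C$ denotes positive constants that may change from line to line. They depend only on $\rho$, and also on $\eta$ where this parameter appears.

## II. Preliminaries & Problem Formulation

### A. Stable Controllers and Group Delay

Consider a real controller of order $n$ with scalar input and output,

$$x(k+1)=Fx(k)+Gy(k),\qquad u(k)=Hx(k),\qquad x(0)=0. \tag{1}$$

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $F$, and let $D(\zeta):=\prod_j(1-\lambda_j\zeta)$. The transfer function is $T(\zeta)=\zeta H(I-\zeta F)^{-1}G$, so $DT$ is a polynomial of degree at most $n$ that vanishes at zero. We write $T\in\mathcal K_n$ if $|\lambda_j|\le\rho$ for all $j$ and $\|T\|_{\mathbb T}\le1$.

The poles determine an all-pass function and its group delay,

$$B(\zeta):=\prod_{j=1}^n\frac{\zeta-\bar\lambda_j}{1-\lambda_j\zeta},\qquad \tau(\theta):=\sum_{j=1}^n\frac{1-|\lambda_j|^2}{|1-\lambda_je^{i\theta}|^2}. \tag{2}$$

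The function $\tau$ is even and has mean $n$. Its extreme values satisfy $n/\kappa\le\tau_{\min}\le n\le\tau_{\max}\le\kappa n$. We call $T\in\mathcal K_n$ *all-pass* if $T=B$. An example is

$$T^\star(\zeta):=\zeta\left(\frac{\zeta-\rho}{1-\rho\zeta}\right)^{n-1}.$$

We use the inequality of Boyd and Doyle [11]: a stable system $X$ of order at most $d$ satisfies

$$\|X\|_1\le(2d+1)\|X\|_{\mathbb T}. \tag{3}$$

**Lemma 1.** Let $T\in\mathcal K_n$ and $\sigma_1:=\frac12\log(1/\rho)$. Then $|\tau'|\le Cn$, and

$$|T(e^{\sigma+i\theta})|\le\exp\big(\sigma\tau(\theta)+Cn\sigma^2\big) \tag{4}$$

for $0\le\sigma\le\sigma_1$. If $T$ is all-pass, then (4) also holds for $-\sigma_1\le\sigma\le0$. □

*Proof.* The factors of $B$ have no zeros or poles on the annulus $|\sigma|\le\sigma_1$. Their logarithms therefore have bounded second derivatives there, uniformly in $|\lambda_j|\le\rho$. Since $\zeta B'/B=\tau$ on $\mathbb T$, this gives the bound on $\tau'$, and Taylor's formula gives (4) for $B$. Finally, $T/B$ is analytic on $|\zeta|\ge1$, including infinity, so $|T/B|\le1$ there by the maximum principle. ■

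For the same values of $\sigma$, Cauchy's estimate yields

$$|T_k|\le\max_\theta\exp\big(\sigma(\tau(\theta)-k)+Cn\sigma^2\big). \tag{5}$$

### B. Encrypted Controller with Output Re-encryption

A *design with window $m$* consists of integer gains $a_i,b_i$, quantization steps $L_y,L_u\in(0,\epsilon]$, and a scale factor $s$ with $1/s\in\mathbb N$. It operates as

$$\begin{aligned}Y(k)&=\lceil y(k)/L_y\rfloor, &\bar U(k)&=\sum_{i=1}^m\big(a_iU(k-i)+b_iY(k-i)\big),\\ U(k)&=\lceil s\bar U(k)\rfloor,& u(k)&=L_uU(k).\end{aligned} \tag{6}$$

The sensor encrypts $Y(k)$. The controller evaluates $\bar U(k)$ modulo $N$ from encrypted gains and signals. The actuator decrypts the result, computes $U(k)$, and re-encrypts it. This is the architecture of [8], except that the two quantization steps may differ and the actuator applies the rounded value.

As in [8], overflow is excluded. The *modulus* of a design is the least $N$ such that $\|Y\|<N/2$ and $\|\bar U\|<N/2$ whenever $\|y\|\le1$. With this or any larger plaintext modulus, an exact scheme such as BGV [12] realizes (6). The gains themselves may be reduced modulo $N$.

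Define $Q:=1-s\sum_ia_i\zeta^i$ and $P:=(sL_u/L_y)\sum_ib_i\zeta^i$. Then (6) implies

$$Qu=P(y+e_y)+e_u,\qquad \|e_y\|\le L_y/2,\quad\|e_u\|\le L_u/2. \tag{7}$$

### C. Problem Formulation

We compare two requirements on a design for $T$.

- It is *accurate* if the output of (6) satisfies $\|u-Ty\|\le\epsilon$ whenever $\|y\|\le1$.
- It is *robust* if every solution of (7), with arbitrary $e_y$ and $e_u$ within the stated bounds, satisfies $\|u-Ty\|\le\epsilon$ whenever $\|y\|\le1$.

A robust design is accurate. Robustness is what an analysis establishes when it uses only the magnitudes of the signal rounding errors, as the perturbation argument of [8] does. Our aim is to find the window and modulus that each requirement demands.

**Remark 1.** Accuracy implies a closed-loop guarantee of the type in [8]. Suppose that (1) stabilizes a linear plant, with nominal signals $u'$ and $y'$. Let $\beta$ be the peak-to-peak gain from an additive error in $u$ to $(u,y)$. If $\|y'\|\le1-\beta\epsilon$, induction on $k$ shows that $|y(k)|\le1$ and that both signals stay within $\beta\epsilon$ of their nominal values. Our criterion covers all bounded measurements, and hence persistent disturbances. The lower bounds use this feature, whereas [8] considers an undisturbed trajectory. □

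## III. Optimal Robust Design

In this section, we determine the output resolution that robust designs need. The error $e_u$ reaches the output through $1/Q$. Hence the task is to keep $|Q|$ large on $\mathbb T$ while $P/Q$ approximates $T$.

For $1<c<\kappa$, let $x>0$ be the unique solution of $\sinh cx=\kappa\sinh x$, and define

$$\varphi(c):=(c-1)\log\cosh x-\log\left[\frac{1+\rho}2\left(1+\frac{\tanh x}{\tanh cx}\right)\right]. \tag{8}$$

Set $\varphi(1):=-\log(1-\rho)$, and $\varphi(c):=0$ for $c\ge\kappa$. For $t\in(0,1]$, let

$$I(t):=\tfrac12(1+t)\log(1+t)+\tfrac12(1-t)\log(1-t).$$

Then $I(t)\ge0$, $I(1)=\log2$, and $I(t)=t^2/2+O(t^4)$. The following lemma supplies the extremal measures for both bounds. It is proved in the Appendix.

**Lemma 2.** (a) For each $t\in(0,1]$, there is a probability measure $\mu_t$ on $\mathbb T$ such that $g_t(\zeta):=\int\log(1-\zeta\omega)\,d\mu_t(\omega)$ has real coefficients and satisfies $\operatorname{Re}g_t\le I(t)$ for $|\zeta|<1$. As $t\to0$,

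$$g_t(\zeta)=-t^2\zeta/(1-\zeta)+O(t^4)\quad\text{uniformly for }|\zeta|\le\rho. \tag{9}$$

(b) For $1\le c<\kappa$, we have $\varphi(c)>0$, and some $t$ satisfies $g_t(\rho)+(c-1)I(t)=-\varphi(c)$.

(c) For each $c\ge1$, there is a nonnegative measure $\nu$ on $\mathbb T$ of mass $\min\{c,\kappa\}-1$ such that

$$\log|1-\rho\zeta|+\int\log|1-\zeta\omega|\,d\nu(\omega)\ge-\varphi(c),\qquad|\zeta|<1. \tag{10}$$

□

We first turn (10) into a polynomial multiplier for the denominator.

**Lemma 3.** Let $T\in\mathcal K_n$ and $m\ge n$. There is a real polynomial $W$ of degree at most $M:=\min\{m,\kappa n\}-n$, with $W(0)=1$ and no zeros in the closed unit disk, such that $\min_{\mathbb T}|WD|\ge n^{-C}e^{-n\varphi(m/n)}$. □

*Proof.* By Poisson's formula in $\lambda$, each $\log|1-\lambda_j\zeta|$ is an average of $\log|1-\rho\omega\zeta|$ over $\omega\in\mathbb T$, with weights independent of $\zeta$. Average the rotations of (10) with these weights and sum over $j$. This gives a measure $\nu_D$ of mass $M$ on $[0,2\pi)$ such that

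$$\log|D(\zeta)|+\int\log|1-\zeta e^{i\alpha}|\,d\nu_D(\alpha)\ge-n\varphi(m/n).$$

Let $r:=1-1/n$ and $\chi_\theta(\alpha):=\log|(1-re^{i(\theta+\alpha)})(1-re^{i(\theta-\alpha)})|$. Since $D$ is real, averaging over $\zeta=re^{\pm i\theta}$ gives

$$\log|D(re^{i\theta})|+\tfrac12\int\chi_\theta\,d\nu_D\ge-n\varphi(m/n).$$

For $1\le j\le\lfloor M/2\rfloor$, let $\alpha_j\in[0,2\pi]$ be the first point where the distribution function of $\nu_D/2$ reaches $j$. The counting function of these points differs from that distribution function by at most one. The supremum of $|\chi_\theta|$ and the total variation of $\chi_\theta$ are at most $C\log n$. Integration by parts therefore gives

$$\Big|\sum_j\chi_\theta(\alpha_j)-\tfrac12\int\chi_\theta\,d\nu_D\Big|\le C\log n.$$

Replacing $D(re^{i\theta})$ by $D(e^{i\theta})$ changes the logarithm by at most $1/(1-\rho)$. Thus $W:=\prod_j(1-2r\zeta\cos\alpha_j+r^2\zeta^2)$ has the required properties. ■

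The next lemma gives the converse. It does not assume that $Q$ retains the poles of the controller.

**Lemma 4.** Let $P$ and $Q$ have degree at most $m$. Suppose that $Q(0)=1$, that $Q$ has no zeros in the closed unit disk, and that $\|P/Q-B\|_{\mathbb T}\le1/2$. Then $m\ge n$, and for all $t\in(0,1]$ and $\theta_0\in\mathbb R$,

$$\log\|1/Q\|_2\ge-\sum_{j=1}^n\operatorname{Re}g_t(\lambda_je^{i\theta_0})-(m-n)I(t)-C\log n. \tag{11}$$

□

*Proof.* The argument allows complex coefficients, so we may rotate $\zeta$ and assume $\theta_0=0$. Let $r:=1-1/n$. Let $\tilde\mu$ be the convolution of $\mu_t$ with the Poisson kernel of radius $r$. Its density with respect to normalized arc length is at most $2n$, and

$$\int\log|1-z\omega|\,d\tilde\mu(\omega)=\operatorname{Re}g_t(rz),\qquad|z|<1.$$

On $\mathbb T$, we have $|Q|/2\le|P|\le3|Q|/2$. By Rouché's theorem, $P$ has exactly $n$ zeros $z_j$ in the disk, so $m\ge n$. Its remaining zeros $z'$ lie outside the closed disk, and there are at most $m-n$ of them. For $\omega\in\mathbb T$,

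$$\log|P(\omega)|=c_P+\sum_j\log|1-\bar z_j\omega|+\sum_{z'}\log|1-\omega/z'|,$$

where $c_P$ is the mean of $\log|P|$. Since $\log|Q|$ has mean zero, $c_P\le\log(3/2)$. It follows that

$$\int\log|Q|\,d\tilde\mu\le\log3+\sum_j\operatorname{Re}g_t(rz_j)+(m-n)I(t). \tag{12}$$

We now compare the $z_j$ with the zeros of $B$. The principal logarithm $\Lambda:=\log(P/(QB))$ is analytic near $\mathbb T$, and $|\Lambda|\le\log2$ on $\mathbb T$. The argument principle and integration by parts give

$$\sum_jg_t(rz_j)-\sum_jg_t(r\bar\lambda_j)=-\frac r{2\pi i}\oint_{\mathbb T}\Lambda(\zeta)g_t'(r\zeta)\,d\zeta.$$

Since $|g_t'(\zeta)|\le\int|1-\zeta\omega|^{-1}d\mu_t(\omega)$, the right side has modulus at most $C\log n$. The same estimate shows that replacing every $r\bar\lambda_j$ by $\bar\lambda_j$ changes the sum by at most $1/(1-\rho)$. As $g_t$ has real coefficients, the sum in (12) is at most $\sum_j\operatorname{Re}g_t(\lambda_j)+C\log n$. Finally, Jensen's inequality gives

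$$2n\|1/Q\|_2^2\ge\int|Q|^{-2}d\tilde\mu\ge\exp\Big(-2\int\log|Q|\,d\tilde\mu\Big),$$

which proves (11). ■

**Theorem 1.** Let $m\ge n$ and $\varphi:=\varphi(m/n)$.

(a) Every $T\in\mathcal K_n$ has a robust design with window $m$ such that

$$1/L_u\le n^Ce^{n\varphi}/\epsilon,\qquad N\le n^Ce^{2n\varphi}/\epsilon^2.$$

(b) Every robust design for $T^\star$ with window $m$ satisfies

$$N\ge1/L_u\ge n^{-C}e^{n\varphi}/\epsilon.$$

□

*Proof.* (a) Take $W$ from Lemma 3, and put $Q^\circ:=WD$ and $P^\circ:=Q^\circ T$. Their degrees are at most $\min\{m,\kappa n\}$. By (3), $\Gamma:=\|1/Q^\circ\|_1$ satisfies $1\le\Gamma\le n^Ce^{n\varphi}$.

Set $L_y=L_u=s$. Obtain $Q$ and $P$ by rounding the coefficients of $Q^\circ$ and $P^\circ$ to multiples of $s$. Every solution of (7) satisfies

$$u-Ty=Te_y+\frac{e_u+(Q^\circ-Q)u+(P-P^\circ)(y+e_y)}{Q^\circ}.$$

Suppose that $|u-Ty|\le\epsilon$ before time $k$. Then $|u|\le2n+2$ before time $k$, by (3). Since $Q^\circ-Q$ has no constant term, the right side at time $k$ has modulus at most $Cn^2\Gamma s$. The choice $1/s:=\lceil Cn^2\Gamma/\epsilon\rceil$ completes the induction. The bound on $N$ follows from $\|\bar U\|\le(2n+3)/s^2$.

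(b) We first consider any all-pass $T$. Taking $y=e_y=0$ in (7) gives $L_u\|1/Q\|_1\le2\epsilon$. In particular, $Q$ has no zeros in the closed disk. Taking $e_y=e_u=0$ gives $\|P/Q-T\|_1\le\epsilon$, so Lemma 4 applies. Since $\|T\|_1\ge1$, some admissible input makes $|u(k)|\ge1/2$ in (6). As $|U(k)|\le|\bar U(k)|$, we obtain

$$N\ge1/L_u\ge\|1/Q\|_2/(2\epsilon). \tag{13}$$

If $m\ge\kappa n$, use $\|1/Q\|_2\ge1$. Otherwise, apply (11) to $T^\star$ with $\theta_0=0$ and the $t$ of Lemma 2(b). The right side of (11) equals $n\varphi+g_t(\rho)-C\log n$, and $g_t(\rho)\ge\log(1-\rho)$. ■

**Remark 2.** The lower bound does not require adversarial errors. Suppose that $e_y$ and $e_u$ are independent zero-mean white noises, a common model for dithered rounding and for approximate HE such as CKKS [13]. A root-mean-square error of at most $\epsilon$ requires both $\|P/Q-T\|_1\le\epsilon$ and $\operatorname{Var}(e_u)\|1/Q\|_2^2\le\epsilon^2$. Lemma 4 therefore gives the same exponent in this model. □

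## IV. Design Exploiting Exact Rounding

This section constructs accurate designs that are not subject to Theorem 1(b). We seek an integer polynomial $h$ and a scale $A$ with $h/A\approx T$. We also seek a short real polynomial $Q$, with $Q(0)=1$, such that the coefficients of $Qh$ beyond degree $m$ are very small. The integer signal $V:=hY$ then satisfies a recursion with window $m$ up to an error below $1/2$. Rounding removes this error, so it never propagates.

Two properties of $Q$ are needed. It must suppress the frequencies at which $T$ has a long delay. It must also allow the coefficients of $AT$ to be rounded so that $Q$ nearly annihilates the rounding errors. We obtain the second property by giving $Q$ a very small leading coefficient and rounding backward in time.

Fix $\eta\in(0,1)$ and $T\in\mathcal K_n$. By (5) with $\sigma=\sigma_1$, there is an integer $C_0=C_0(\rho)$ such that the truncation $\bar T$ of $T$ at degree $\ell:=C_0n$ satisfies $\|T-\bar T\|_1\le e^{-n}$. Put

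$$\Delta:=\lceil\eta n/2\rceil,\qquad J:=\lceil2C_0/\eta\rceil,$$

so that $\ell\le J\Delta$.

**Lemma 5.** There is $c_0=c_0(\rho,\eta)>0$ with the following property. If $\log n\le\gamma\le c_0n$, there is a real polynomial $Q$ of degree $q\le\eta n$, with $Q(0)=1$ and leading coefficient $-e^{-\gamma}$, such that:

(a) $\|Q\|_1\le e^{C\gamma}$;

(b) $|[QT]_k|\le6e^{-(J+1/2)\gamma}$ for all $k\ge\tau_{\min}+4\eta n$;

(c) the reversal $Q^\flat(\zeta):=\zeta^qQ(1/\zeta)$ satisfies $|[e^{-\gamma}/Q^\flat]_k|\le3^{J+1}e^{J\gamma}$ for all $k<\ell$. □

*Proof.* Let $\theta_0$ minimize $\tau$. Let $\Phi$ be the average of the Fejér kernels of degree $d$ centered at $\theta_0$ and $-\theta_0$. Then $\Phi$ is even and nonnegative, and $\Phi(\theta)-1=\operatorname{Re}f(e^{i\theta})$, where

$$f(\zeta):=2\sum_{j=1}^d\Big(1-\frac j{d+1}\Big)\cos(j\theta_0)\,\zeta^j.$$

The Fejér kernel at distance $\alpha$ from its center is at most $1/((d+1)\sin^2(\alpha/2))$. Since $|\tau'|\le Cn$, we can fix $d=d(\rho,\eta)$ so that every $\theta$ satisfies

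$$\tau(\theta)\le\tau_{\min}+\eta n\qquad\text{or}\qquad\Phi(\theta)\le\frac\eta{2\kappa(J+1)}. \tag{14}$$

With this choice, $|f|$ and $|f'|$ are at most $C$ on $|\zeta|\le4$.

Let $E_+$ and $E_-$ be the Taylor polynomials of order $w$ of $e^{(J+1)\gamma f}$ and $e^{J\gamma f}$, respectively. By Cauchy's estimate on $|\zeta|=4$, their relative errors on $|\zeta|\le2$ are at most $2^{-w}e^{C\gamma}$. Choose $w\le C\gamma$ so that these errors are at most $1/2$. Define

$$q:=\Delta+w,\qquad Q(\zeta):=E_+(\zeta)-e^{-\gamma}\zeta^qE_-(1/\zeta). \tag{15}$$

The constant and leading coefficients are as claimed, and $q\le\eta n$ if $c_0$ is small. For $0\le\sigma\le\log2$, we estimate the two terms separately and use $\Phi\ge0$ to obtain

$$|Q(e^{\sigma+i\theta})|\le3\exp\big(q\sigma+(J+1)\gamma(\Phi(\theta)-1+C\sigma)\big). \tag{16}$$

Taking $\sigma=0$ and using $n\le e^\gamma$ proves (a).

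For (b), we integrate over the contour $\zeta=e^{\sigma(\theta)+i\theta}$ with

$$\sigma(\theta):=\frac{(J+1)\gamma}{\eta n}\,\Phi(\theta).$$

For small $c_0$, we have $0\le\sigma\le\min\{\sigma_1,\log2\}$ and $|\sigma'|\le1$. On this contour, (4) and (16) give

$$\begin{aligned}\log|Q(\zeta)T(\zeta)\zeta^{-k}|&\le\log3-(J+1)\gamma+\sigma\big(\eta n+q+C\gamma+Cn\sigma+\tau(\theta)-k\big)\\&\le\log3-(J+1)\gamma+\sigma\big(\tau(\theta)+3\eta n-k\big),\end{aligned}$$

where the second inequality again holds for small $c_0$. In the first case of (14), the last term is nonpositive. In the second case, it is at most $\sigma\kappa n\le\gamma/2$. Since $|d\zeta/\zeta|\le2\,d\theta$, Cauchy's formula proves (b).

For (c), let $\tilde E(\zeta):=\zeta^wE_+(1/\zeta)$. Then $Q^\flat=\zeta^\Delta\tilde E-e^{-\gamma}E_-$, so as formal power series

$$-\frac{e^{-\gamma}}{Q^\flat}=\sum_{j\ge0}\zeta^{j\Delta}\,\frac{(e^\gamma\tilde E)^j}{E_-^{\,j+1}}.$$

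Only terms with $j\le J$ can affect the coefficients of index below $\ell$. Each such term is analytic on the closed unit disk, because $E_-$ has no zeros there. Its modulus on $\mathbb T$ is at most

$$2\cdot3^j\exp\big(\gamma[J-(J-j)\Phi(\theta)]\big)\le2\cdot3^je^{J\gamma}.$$

This also bounds its coefficients, and summing over $j\le J$ proves (c). ■

**Theorem 2.** For each $\eta\in(0,1)$, there is $C=C(\rho,\eta)$ such that the following holds whenever $n\ge C\log(n/\epsilon)$. For every $T\in\mathcal K_n$ and every

$$m\ge\tau_{\min}+\eta n,$$

there is an accurate design with window $m$ and modulus $N\le(n/\epsilon)^C$. □

*Proof.* After renaming $\eta$ and padding with zero gains, it suffices to treat $m=\lceil\tau_{\min}+4\eta n\rceil$. Let $\gamma:=C_1\log(n/\epsilon)$, where $C_1\ge1$ is chosen below. The constants in (18) and (19) do not depend on $C_1$. Once $C_1$ is fixed, the hypothesis on $n$ makes $\gamma/n$ as small as needed. Take $Q$ from Lemma 5 and put $A:=e^{(J+1/4)\gamma}$.

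We first construct the integer filter. Define $\delta=\sum_{k=1}^\ell\delta_k\zeta^k$ in the order $k=\ell,\ell-1,\dots,1$. The coefficient $[Q\delta]_{k+q}$ equals $-e^{-\gamma}\delta_k$ plus terms that are already determined. Hence we can choose $\delta_k\in\mathbb Z-AT_k$ such that

$$|[Q\delta]_{k+q}|\le e^{-\gamma}/2. \tag{17}$$

Then $h:=A\bar T+\delta$ has integer coefficients, and $h_0=0$.

To bound $\delta$, let $\delta^\flat(\zeta):=\zeta^\ell\delta(1/\zeta)$. By (17), the coefficients of $Q^\flat\delta^\flat$ of index below $\ell$ have modulus at most $e^{-\gamma}/2$. Multiplying by $1/Q^\flat$ and using Lemma 5(c) gives $|\delta_k|\le\ell\,3^{J+1}e^{J\gamma}$. Therefore

$$\|h/A-T\|_1\le e^{-n}+\ell^23^{J+1}e^{-\gamma/4}\le Cn^2e^{-\gamma/4}. \tag{18}$$

Next, let $R$ be the part of $Qh$ of degree greater than $m$. We have

$$Qh=AQT-AQ(T-\bar T)+Q\delta.$$

Since $m\ge q$, Lemma 5(a), Lemma 5(b), and (17) show that

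$$|R_k|\le6e^{-\gamma/4}+e^{C\gamma-n}+e^{-\gamma}/2\le8e^{-\gamma/4}$$

when $\gamma/n$ is small. As $\deg R\le\ell+q$, it follows that

$$\|R\|_1\le Cne^{-\gamma/4}. \tag{19}$$

We now specify the design. Set $L_y:=\epsilon/(2n+1)$ and $L_u:=L_y/A$. For $\|y\|\le1$, we have $\|Y\|\le2/L_y$. By (18) and (19), we can choose $C_1$ so that

$$\|h/A-T\|_1\le\epsilon/4,\qquad 2\|R\|_1/L_y<1/4.$$

Both $Y$ and the integer signal $V:=hY$ are bounded by $V_{\max}:=2A(2n+2)/L_y$. Define

$$1/s:=\lceil4mV_{\max}\rceil,\qquad a_i:=\lceil-Q_i/s\rfloor,\qquad b_i:=\lceil[Qh]_i/s\rfloor.$$

We claim that (6) generates $U=V$. The identity $QV=(Qh)Y$ reads

$$V(k)=\sum_{i=1}^m\big(-Q_iV(k-i)+[Qh]_iY(k-i)\big)+(RY)(k).$$

If $U$ and $V$ agree before time $k$, then

$$|s\bar U(k)-V(k)|\le smV_{\max}+\|R\|_1\|Y\|<1/2.$$

Since $V(k)$ is an integer, $U(k)=V(k)$. The claim follows by induction.

Consequently $u=(h/A)(y+e_y)$, and (3) gives

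$$\|u-Ty\|\le2\|h/A-T\|_1+(2n+1)L_y/2\le\epsilon.$$

Finally, $\|\bar U\|\le(V_{\max}+1)/s\le(n/\epsilon)^C$, which bounds the modulus. ■

Theorem 2 also gives guarantees that do not refer to the pole locations within the disk.

**Corollary 1.** For each $\eta\in(0,1)$, there is $C=C(\rho,\eta)$ such that, if $n\ge C\log(n/\epsilon)$, every $T\in\mathcal K_n$ has:

(a) an accurate design with window $\lceil(1+\eta)n\rceil$ and $N\le(n/\epsilon)^C$;

(b) an accurate design with window $n$ and $N\le e^{\eta n}$. □

*Proof.* Part (a) follows from $\tau_{\min}\le n$. For (b), fix a small $\eta'>0$. If $\tau_{\min}\le(1-\eta')n$, apply Theorem 2 with $\eta'$.

Otherwise, $\psi:=\tau/n-(1-\eta')$ takes values in $[0,\kappa]$ and has mean $\eta'$. Since $\log|1-e^{i\alpha}|$ has mean zero, Poisson's formula gives

$$\log|D(e^{i\theta})|=\frac n{2\pi}\int_0^{2\pi}\log|1-e^{i(\theta-\alpha)}|\,\psi(\alpha)\,d\alpha\ge-C(\rho)\,n\sqrt{\eta'},$$

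where the last step is the Cauchy–Schwarz inequality. The proof of Theorem 1(a) with $W=1$ then yields $N\le n^C\epsilon^{-2}\exp(2C(\rho)n\sqrt{\eta'})$. Choose $\eta'$ so that $2C(\rho)\sqrt{\eta'}\le\eta/2$. In both cases, $N\le e^{\eta n}$ when the constant in the hypothesis is large enough. ■

## V. Discussions

### A. Sharpness of the Window Lengths

For every all-pass controller, the two extremes of the group delay are the thresholds for the two kinds of design.

**Theorem 3.** For each $\eta\in(0,1)$, there is $C=C(\rho,\eta)$ such that the following hold for every all-pass $T\in\mathcal K_n$ with $n\ge C\log(n/\epsilon)$.

(a) If $m\le\tau_{\min}-\eta n$, no accurate design exists, whatever its modulus.

(b) If $m\le\tau_{\max}-\eta n$, every robust design has $N\ge e^{n/C}$. If $m<n$, no robust design exists.

(c) If $m\ge\tau_{\max}+\eta n$, there is a robust design with $N\le(n/\epsilon)^C$ and all $a_i=0$. □

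*Proof.* (a) Suppose that a design is accurate, and apply $y(k)=\cos k\theta$ with $0<\theta<\pi$. For a bounded signal $z$, let $\hat z$ be the limit of $\frac2K\sum_{k<K}z(k)e^{ik\theta}$ along a subsequence of $K$ for which the limits for $u$, $e_y$, and $e_u$ exist. Then $\hat y=1$ and $|\hat z|\le2\|z\|$. Filtering by a summable series $X$ multiplies $\hat z$ by $X(e^{i\theta})$.

Accuracy gives $|\hat u-T(e^{i\theta})|\le2\epsilon$. Since $L_y,L_u\le\epsilon$, (7) implies

$$|QT-P|\le2\epsilon|Q|+\epsilon|P|+\epsilon$$

at $e^{i\theta}$, and hence on all of $\mathbb T$ by symmetry and continuity. We have $\|QT\|_2=\|Q\|_2\ge1$ and $\|P\|_2\le\|Q\|_2+\|QT-P\|_2$. Thus

$$\|QT-P\|_2\le\frac{4\epsilon}{1-\epsilon}\|Q\|_2\le\frac49\|Q\|_2.$$

On the other hand, $\deg P\le m$, and the part of $QT$ of degree at most $m$ has norm at most $\|Q\|_2\sum_{k\le m}|T_k|$. Therefore

$$\|QT-P\|_2\ge\Big(1-\sum_{k\le m}|T_k|\Big)\|Q\|_2.$$

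By (5) with a small negative $\sigma$, the sum is at most $ne^{-n/C}<1/2$. This is a contradiction.

(b) Lemma 4 and (13) apply as in the proof of Theorem 1(b), so $m\ge n$. Let $\theta_0$ maximize $\tau$. Using (9) and the identity

$$2\operatorname{Re}\frac\lambda{1-\lambda}=\frac{1-|\lambda|^2}{|1-\lambda|^2}-1,$$

we obtain from (11) that

$$\log\|1/Q\|_2\ge\tfrac12t^2(\tau_{\max}-m)-Cnt^4-C\log n.$$

A small fixed $t$ gives the claim.

(c) It suffices to take $m=\lceil\tau_{\max}+\eta n\rceil$. By (5) with a small positive $\sigma$, we have $\sum_{k>m}|T_k|\le Ce^{-n/C}\le\epsilon/8$. Set $L_y=L_u=s$ with $1/s=\lceil Cn/\epsilon\rceil$, and let $a_i=0$ and $b_i=\lceil T_i/s\rfloor$. Then $\|P-T\|_1\le\epsilon/4$, and the claim follows from (3) and (7). ■

The proof of (a) also shows that the delay $T=\zeta^n$ has no accurate design with $m<n$. Hence the windows in Corollary 1 are optimal to leading order over $\mathcal K_n$.

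### B. Comparison to Previous Results

The designs of [7] and [8] start from an exact linear representation of the controller and bound the effect of quantization. For a minimal scalar controller, such a representation needs $m\ge n$, and $n$ is the mean of $\tau$. Theorems 2 and 3 replace this mean by the minimum of $\tau$ under exact rounding. For robust designs of all-pass controllers with subexponential modulus, they replace it by the maximum. At that length, the FIR approach of [6] already works without re-encryption. The results of [3]–[5] concern a different architecture, to which our lower bounds do not apply.

The sensitivity of minimal direct forms is classical [9], [10]. Multiplying the numerator and denominator by a common factor is the look-ahead technique of [14]. Theorem 1 optimizes over all such factors and also over all approximations that move the poles. We are not aware of an earlier determination of this exponent. The measures $\mu_t$ belong to the extremal problem for polynomials with a prescribed zero on the circle, studied by Lachance, Saff, and Varga [15]. For powers of one Blaschke factor, the concentration of the coefficients between indices $n/\kappa$ and $\kappa n$ is known in finer detail than (5) gives [16].

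The rounding rule (17) is an instance of nearest-plane rounding [17]. It is related to noise shaping of FIR coefficients [18] and to beta encoding [19]. Exact integer arithmetic also underlies the pole cancellation in Hogenauer's filters [20], whose recursions hold identically over the integers. Our recursion holds only approximately, and the polynomial (15) makes its error small enough for rounding to remove.

Theorem 2 has two practical limitations. Its constants are large, so we claim no numerical advantage at small orders. It also relies on exact operation from the prescribed initial state, and one lost or corrupted sample voids its guarantee.

## VI. Numerical Example

Consider $T^\star$ with $\rho=0.9$, so that $\kappa=19$. Here $\tau_{\min}=1+(n-1)/19$ and $\tau_{\max}=1+19(n-1)$. For $c=2$, we have $\cosh x=\kappa/2$, and (8) reduces to

$$e^{\varphi(2)}=\frac{\kappa^2}{4(\kappa-1)}=\frac{361}{72}\approx5.01.$$

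Table I evaluates Theorems 1–3 for fixed $\epsilon$, fixed small $\eta$, and large $n$. The exponential entries are exact up to polynomial factors.

**Table I. Least output resolution $1/L_u$ for $T^\star$ with $\rho=0.9$**

| Window | Robust designs | Accurate designs |
|---|---|---|
| $m\le(1/19-\eta)n$ | none exists | none exists |
| $(1/19+\eta)n\le m<n$ | none exists | polynomial |
| $m=n$ | $10^n$ | polynomial |
| $m=2n$ | $(361/72)^n$ | polynomial |
| $m\ge19n$ | polynomial | polynomial |

The two thresholds for a polynomial modulus differ by the factor $\kappa^2=361$.

## VII. Conclusion

We have studied output re-encryption for stable scalar controllers of large order with a fixed bound on the pole radius. When rounding errors are treated as noise, the required output resolution has the explicit exponent (8), and the worst-case modulus is exponential until FIR truncation becomes possible. With exact rounding, the same architecture attains a polynomial modulus with a window close to the minimum group delay, which is optimal for all-pass controllers. It remains open whether a polynomial modulus always suffices at $m=n$, and whether the construction extends to unstable controllers with one re-encrypted number per step.

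## Appendix

### A. Auxiliary Functions

We use Herglotz's theorem in the following form. Suppose that $f$ is analytic in the unit disk, $f(0)=0$, and $\operatorname{Re}(M-2\zeta f')\ge0$ for some $M\ge0$. Then $f=\int\log(1-\zeta\omega)\,d\nu(\omega)$ for a nonnegative measure $\nu$ on $\mathbb T$ of mass $M$.

For $0<t<1$ and $a>0$, define, with principal branches,

$$\xi:=\frac{1-\zeta}{1+\zeta},\qquad v:=\sqrt{t^2+(1-t^2)\xi^2},\qquad f_a:=\log\frac{2(v+a)}{(1+a)(1+\xi)}.$$

In the disk, $\operatorname{Re}\xi>0$ and $\arg v$ lies between $0$ and $\arg\xi$. Hence $v$, $v/\xi$, and $(v+a)/\xi$ have positive real parts. Also $f_a(0)=0$. Using $2\zeta\,d/d\zeta=-(1-\xi^2)\,d/d\xi$, we find

$$1-2\zeta f_a'=\frac{\xi(av+1)}{v(v+a)}. \tag{20}$$

On $\mathbb T\setminus\{\pm1\}$, the number $\xi$ is imaginary, and $v$ is either imaginary or in $[0,t)$. With $v_+:=\operatorname{Re}v$, we have there, for $b\ge t$,

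$$\begin{gathered}|1+\xi|^2=\frac{1-v^2}{1-t^2},\qquad|\xi|^2=\frac{t^2-v^2}{1-t^2},\\ \log|v+b|=\tfrac12\log(b^2-v^2)+\operatorname{artanh}(v_+/b).\end{gathered} \tag{21}$$

### B. Proof of Lemma 2

(a) For $t=1$, take the point mass at $1$, so that $g_1=\log(1-\zeta)$. For $t<1$, put

$$g_t:=f_1-t\log\frac{v+t}{(1+t)\xi}.$$

This function has real coefficients and vanishes at zero. Differentiation gives

$$1-2\zeta g_t'=\frac v\xi=\sqrt{1+\frac{4t^2\zeta}{(1-\zeta)^2}}.$$

Herglotz's theorem provides $\mu_t$, and expanding the square root gives (9). By (21), the boundary values are

$$\operatorname{Re}g_t=I(t)+\operatorname{artanh}v_+-t\operatorname{artanh}(v_+/t).$$

They are at most $I(t)$ by the convexity of $\operatorname{artanh}$ on $[0,1)$. The integral representation gives $\operatorname{Re}g_t\le\log2$, so the maximum principle extends the bound $I(t)$ to the disk.

(b), (c) For $c=1$, take $t=1$ and $\nu=0$. For $c\ge\kappa$, apply Herglotz's theorem to $f=-\log(1-\rho\zeta)$ with $M=\kappa-1$.

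Now let $1<c<\kappa$. With $x$ as in (8), put $t:=\tanh x$ and $a:=\tanh x/\tanh cx$. The ratio $\tanh(cz)/\tanh z$ decreases strictly from $c$ to $1$ on $z>0$, since its logarithmic derivative is $2c/\sinh(2cz)-2/\sinh(2z)<0$. Hence $\max\{t,1/c\}<a<1$.

The equation for $x$ gives $a^2=t^2+(1-t^2)/\kappa^2$. At $\zeta=\rho$, we therefore have

$$\xi=1/\kappa,\qquad v=a,\qquad\frac{v+t}{(1+t)\xi}=e^{(c-1)x}.$$

Since $I(t)=tx-\log\cosh x$, it follows that

$$g_t(\rho)+(c-1)I(t)=\log\frac{(1+\rho)(1+a)}2-(c-1)\log\cosh x=-\varphi(c).$$

Next, let $f:=cf_1-f_a$. By (20),

$$(c-1)-2\zeta f'=\Big(c-\frac1a\Big)\frac\xi v+\Big(\frac1a-a\Big)\frac\xi{v+a},$$

which has positive real part. Thus $f$ is represented by a measure $\nu$ of mass $c-1$.

The function $\Psi:=\log|1-\rho\zeta|+\operatorname{Re}f$ is bounded and harmonic in the disk. We have $1-\rho\zeta=(1+\rho)(\xi+1/\kappa)/(1+\xi)$, and on the boundary $|\xi+1/\kappa|^2=(a^2-v^2)/(1-t^2)$. Together with (21), this gives the boundary values

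$$\Psi=-\varphi(c)+c\operatorname{artanh}v_+-\operatorname{artanh}(v_+/a).$$

Write $v_+=\tanh z$ with $0\le z<x$. The monotonicity above gives $\tanh(cz)\ge v_+/a$, strictly when $z>0$. Hence $\Psi\ge-\varphi(c)$ on the boundary, and the minimum principle proves (10). Finally, $\Psi$ is nonconstant and $\Psi(0)=0$, so $\varphi(c)>0$. ■
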